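# Joint Content Prompting at Scale: Nearly Tight Bounds on the Cost of Keeping Audience Promises

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system (RS) can persuade a provider to try new content by promising it an audience. Promises to different providers compete for the same users, and the existing method for planning them jointly does not scale. We resolve this competition at a cost that is independent of the numbers of users and providers. We assume that the RS knows affinities, skills and provider behavior, and may leave attention unused.

Call providers *patient* if they can wait between prompts and their latest item stays in the catalog. We prove: (i) an exact bound on the shortfall caused by spreading overlapping promises over several stages; (ii) for patient providers with explicit belief graphs, long horizons and $\varepsilon\le 1/2$, a polynomial-time policy that delivers a $1-\varepsilon$ fraction of *every* promise and attains nearly a $1-e^{-2\varepsilon}$ fraction of the best final welfare of a fully honest policy; (iii) that, unless NP = RP, this ratio is optimal to first order in $\varepsilon$ and exactly optimal at $\varepsilon=1/2$; and (iv) for arbitrary deterministic provider dynamics over $T$ stages, that any fractional solution of the column generation program can be implemented, with all promises kept, using $(1+o(1))\ln T/\ln\ln T$ times the traffic. This factor is tight.

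## 1 Introduction

A recommender system (RS) sees demand that its content providers do not. A provider may also underrate its own skill, and so never try the content that users would value most. Prasad, Mladenov and Boutilier (2023) proposed *content prompting* as a remedy: the RS suggests a content point and commits to an audience for it. Once the provider has tried the point, experience corrects its beliefs.

For one provider, prompting is a path-planning problem. For many, the paths interact, because a user promised to one provider cannot also be delivered to another. Prasad et al. express the joint problem as a mixed integer program (MIP). On one instance with ten providers and five stages, their solver found no feasible solution in twelve hours. They identify scale as a critical open problem and sketch a column generation approach, without a guarantee.

The obstacle is that promises are individual obligations. Randomized rounding serves providers well on average, but in a large ecosystem some will be crowded out. The standard bounds that protect all of them deteriorate as the ecosystem grows. We avoid this by using a feature specific to prompts: *a provider is promised an amount of audience, not particular users*. The RS can therefore choose who yields each contested user. With the right choice, interference between providers becomes symmetric, and it can then be controlled locally.

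We review earlier work in Sec. 2 and define the model in Sec. 3. Sec. 4 treats patient providers, who can wait between prompts and whose latest item stays in the catalog. We first determine the shortfall caused by spreading fixed promises over stages. We then give a joint policy for long horizons that tolerates a shortfall $\varepsilon\le1/2$ and has welfare ratio approaching $1-e^{-2\varepsilon}$, together with a nearly matching hardness result. In particular, keeping half of every promise suffices to approach $1-1/e$, the best ratio achievable efficiently even with obedient providers. Sec. 5 drops patience and allows arbitrary deterministic belief dynamics. There we find the asymptotically exact amount of extra traffic needed to round the column generation program.

## 2 Related Work

Provider incentives in RSs have been studied through mediator design (Ben-Porat and Tennenholtz 2018) and dynamic traffic allocation (Wang, Feng and Wan 2026); see Boutilier, Mladenov and Tennenholtz (2023) for a survey. Mladenov et al. (2020) and Huttenlocher et al. (2024) consider providers with fixed content who leave when their audience is too small. Feige et al. (2008) study advertising contracts with penalties for under-delivery. We know of no earlier approximation guarantee for joint prompting.

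Closer to our methods is work on rounding. With $Q$ users and $T$ stages, independent rounding (Raghavan and Thompson 1987) needs $O(\log(QT)/\log\log(QT))$ times the traffic. Harris and Srinivasan (2019) replace $QT$ by the total attention that one provider's plan uses, which may still be $QT$. We replace it by $T$. Bamas, Garg and Rohwedder (2021) study essentially the one-stage problem, as matching in non-uniform hypergraphs with indivisible resources, and lose $O(\log\log n)$ on instances of size $n$. For divisible attention our one-stage factor is 6.

We borrow several techniques. Theorem 1 adapts the local search of Lovász (1966) and the reweighting in Ball's partition theorem for nonnegative matrices (see Bourgain and Tzafriri 1989; Alon 2006). In our version the weights also decide how users are shared. Lemma 5 uses witness trees (Moser and Tardos 2010), partial resampling (Harris and Srinivasan 2019) and symmetric polynomials (Schmidt, Siegel and Srinivasan 1995). Its new ingredient is a priority rule that removes the dependence on audience size. Random start times are due to Leighton, Maggs and Rao (1994).

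## 3 Problem Formulation

### 3.1 Audiences and Promises

**Providers and Users**: There are $K$ providers, $Q$ user types and finitely many content points. User $q$ has affinity $\sigma(q,j)\ge0$ for point $j$, and provider $k$ has skill $s_{k,j}\in[0,1]$ there. The user's utility is $s_{k,j}\sigma(q,j)$. The RS knows these quantities and the providers' behavior. Inputs are rational, and the horizon $T$ is given in unary.

**Matchings and Traffic**: At each stage, provider $k$ receives an *audience vector* $x_k\in\mathbb R_+^Q$. If it is located at $j$, its *audience* is $\sum_q x_{kq}\sigma(q,j)$. With *traffic* $b$, a matching must satisfy $\sum_k x_{kq}\le b$ for every $q$. Attention may be left unused. Unless stated otherwise $b=1$, and $x_{kq}$ is a match probability.

**Honesty**: A prompt $(j,\phi)$ promises audience $\phi$ for offering $j$ in a given stage. A policy is *$\varepsilon$-honest* if every accepted prompt receives audience at least $(1-\varepsilon)\phi$ in that stage. It is *honest* if $\varepsilon=0$. Our planners are randomized, and their honesty guarantees hold for every policy they output.

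### 3.2 Provider Behavior

**General Dynamics**: A provider's location at each stage is any deterministic function of its own prompts so far and its own earlier audiences. This covers the best-response dynamics in the MIP of Prasad et al., with fixed tie-breaking, as well as deterministic models of trust and generalization. Welfare is total user utility over the $T$ stages.

**Patient Providers**: This model isolates the scheduling of content paths. Provider $k$ has an explicit directed *belief graph* with a start node. Nodes are belief states, each labeled by a content point. Each edge has a threshold $\phi$, the least promise that induces the provider to cross it and produce the point at its head.

A provider crosses at most one edge per stage and at most $D$ edges in all. It may wait between prompts without changing state, and its latest item stays in the catalog. The case $D=1$ describes targets reached by a single prompt. The objective is the welfare of the final locations $\ell_k$ under the natural matching:
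$$V=\sum_q\max_k s_{k,\ell_k}\sigma(q,\ell_k).$$
Let $\mathrm{OPT}$ be the largest $V$ attained by an honest $T$-stage policy. Unlike the general model, this one requires no continuing audience to keep a provider in place.

## 4 Joint Prompting of Patient Providers

Appendix A contains the proofs for this section.

### 4.1 Scheduling Fixed Promises

Suppose each provider needs one prompt, whose audience vector is already chosen, and each user is claimed at most $C$ times. It does not follow that $C$ stages suffice.

Take $m+1$ providers and one user for each set of $C$ of them. The user has affinity 1 for those providers' points and 0 for the others. Each provider is promised all the users who like its point. Any two providers then share a $(C-1)/m$ fraction of their users. With $m$ stages, two providers must be prompted together, and one falls short by at least $(C-1)/(2m)$. This example is the worst case.

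**Theorem 1.** *Consider promises to distinct providers, with audience vectors $x_i\in[0,1]^Q$ satisfying $\sum_i x_{iq}\le C$ for all $q$. For every $m\ge1$, they can be assigned to $m$ stages so that each receives at least a $1-C/(2m)$ fraction of its audience.*

*If the vectors are 0/1, the fraction improves to $1-(C-1)/(2m)$, which is best possible for all integers $1\le C\le m+1$. For any $\delta>0$, a schedule with at most $1+\delta$ times the stated shortfall can be found in time polynomial in the input size, $m$ and $1/\delta$.*

The proof gives each provider a weight and shares contested users according to weighted affinity. The weights are adjusted until no provider suffers much more than the average interference. Providers then move to less crowded stages, and a potential function shows that this process ends.

### 4.2 Choosing and Scheduling Content Paths

The RS must also decide whom to prompt, and along which paths. Our policy has four steps.

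1. Solve a linear program (LP) that mixes paths for each provider and uses each user at most $T$ times in total.
2. Activate each provider with probability slightly below $2\varepsilon$. Give it a path drawn from the LP solution and a random starting *phase*. It will take one step per phase.
3. While some provider is too crowded, redraw its choice and those of a random set of providers crowding it.
4. Divide each phase into stages using Theorem 1.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let providers be patient, let $0<\varepsilon\le1/2$ and $0<\eta<1$, and suppose*
$$T\ \ge\ \frac{c\,D}{\varepsilon\eta^3}\,\ln\frac{D}{\varepsilon\eta}.$$
*In expected polynomial time one can compute an $\varepsilon$-honest $T$-stage policy with*
$$\mathbb E[V]\ \ge\ (1-\eta)\,(1-e^{-2\varepsilon})\,\mathrm{OPT}.$$

The required horizon is independent of the numbers of users, providers and content points. An RS that insists on honesty can run the algorithm with thresholds $\phi/(1-\varepsilon)$ and promise only $\phi$. The benchmark is then the optimum for those larger thresholds.

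### 4.3 Limits of Efficient Prompting

**Theorem 3.** *Fix $0\le\varepsilon\le1/2$ and $\delta>0$, and let $p=\min\{1,\,2\varepsilon/(1-\varepsilon)\}$. Unless NP = RP, for every sufficiently large constant $T$, no randomized polynomial-time algorithm outputs $\varepsilon$-honest policies for patient providers with $\mathbb E[V]\ge(1-e^{-p}+\delta)\,\mathrm{OPT}$ on all instances. This holds even for $D=1$.*

Thus exact honesty admits no constant approximation. For long horizons, the best efficient ratio is $2\varepsilon+O(\varepsilon^2)$ at small tolerance and exactly $1-1/e$ at $\varepsilon=1/2$.

## 5 Joint Prompting under General Dynamics

A general provider cannot be asked to wait, and any change in its audience may alter its later choices. We therefore reproduce each provider's planned experience exactly, and pay in traffic.

### 5.1 The Column Generation Program

Following Prasad et al., a *treatment* $\tau$ lists one provider's prompts and audience vectors $x_{\tau t}\in[0,1]^Q$ for all stages. It determines the provider's locations, audiences and total utility $E_\tau$. Over honest treatments, the program is
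$$\max\sum_\tau y_\tau E_\tau\quad\text{s.t.}\quad\sum_{\tau\text{ of }k}y_\tau=1\ \ \forall k,\qquad\sum_\tau y_\tau x_{\tau tq}\le1\ \ \forall t,q,\qquad y\ge0.$$
Its value is at least the welfare of every honest policy with traffic 1. Its pricing problem is a single-provider planning problem with prices on attention. Whenever that problem is solvable in polynomial time over treatments of polynomial encoding length, so is the program (Grötschel, Lovász and Schrijver 1981).

### 5.2 Rounding the Program

A random policy *implements $y$ with loss $\theta$* if two conditions hold. First, each provider always receives exactly the prompts and audiences of some treatment in the support of $y$, though possibly from different users. Second, each treatment $\tau$ is chosen with probability at least $(1-\theta)y_\tau$. Such a policy is honest, and its expected welfare is at least $1-\theta$ times the value of $y$.

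**Theorem 4.** *Under general dynamics, any explicitly given feasible $y$ can be implemented in expected polynomial time:*

1. *with traffic $B+2$ and loss $1/B$, where $B=(1+o(1))\ln T/\ln\ln T$ is the least positive integer with $B!\ge4TB^2$;*
2. *with traffic $6$ and loss $0.08$, if $T=1$;*
3. *with traffic $1+8\eta$ and loss $\eta$, if $0<\eta\le1/4$ and all entries $x_{\tau tq}$ are at most $\eta^2/\ln(T/\eta^2)$.*

*Some feasible solutions cannot be implemented with traffic below $(1-o(1))\ln T/\ln\ln T$, whatever the loss.*

The proof is in Appendix B. Part 2 also applies to stable states: let the treatments be the pairs of a location and an audience vector that keep the provider in place, and repeat the resulting matching. Part 3 shows that column generation loses almost nothing when no provider needs a large share of any user type.

## 6 Concluding Remarks

Competition for audience has a cost that does not grow with the ecosystem. For patient providers and long horizons, the cost is governed by the tolerated shortfall. For general providers it is governed by the horizon.

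Several questions remain. Theorems 2 and 3 leave a gap for intermediate $\varepsilon$, and we do not know whether the factor $\ln D$ in the horizon is needed. We have not optimized the constant 6. Theorem 4 removes the coupling between providers, but single-provider planning may itself be hard for complex beliefs. Finally, all our policies assume that provider behavior is known.

## References

- Alon, N. 2006. Splitting digraphs. *Combinatorics, Probability and Computing* 15.
- Bamas, É.; Garg, P.; Rohwedder, L. 2021. The submodular Santa Claus problem in the restricted assignment case. *ICALP*.
- Ben-Porat, O.; Tennenholtz, M. 2018. A game-theoretic approach to recommendation systems with strategic content providers. *NeurIPS*.
- Bourgain, J.; Tzafriri, L. 1989. Restricted invertibility of matrices and applications. *Analysis at Urbana II*.
- Boutilier, C.; Mladenov, M.; Tennenholtz, G. 2023. Modeling recommender ecosystems. arXiv:2309.06375.
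- Feige, U. 1998. A threshold of ln n for approximating set cover. *JACM* 45.
- Feige, U.; Immorlica, N.; Mirrokni, V.; Nazerzadeh, H. 2008. A combinatorial allocation mechanism with penalties for banner advertising. *WWW*.
- Feige, U.; Lovász, L.; Tetali, P. 2004. Approximating min sum set cover. *Algorithmica* 40.
- Grötschel, M.; Lovász, L.; Schrijver, A. 1981. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* 1.
- Harris, D.; Srinivasan, A. 2019. The Moser–Tardos framework with partial resampling. *JACM* 66.
- Huttenlocher, D.; Li, H.; Lyu, L.; Ozdaglar, A.; Siderius, J. 2024. Matching of users and creators in two-sided markets with departures. arXiv preprint.
- Leighton, T.; Maggs, B.; Rao, S. 1994. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14.
- Lovász, L. 1966. On decomposition of graphs. *Studia Sci. Math. Hungar.* 1.
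- Mladenov, M.; Creager, E.; Ben-Porat, O.; Swersky, K.; Zemel, R.; Boutilier, C. 2020. Optimizing long-term social welfare in recommender systems: A constrained matching approach. *ICML*.
- Moser, R.; Tardos, G. 2010. A constructive proof of the general Lovász local lemma. *JACM* 57.
- Prasad, S.; Mladenov, M.; Boutilier, C. 2023. Content prompting: Modeling content provider dynamics to improve user welfare in recommender ecosystems. arXiv:2309.00940.
- Raghavan, P.; Thompson, C. 1987. Randomized rounding. *Combinatorica* 7.
- Schmidt, J.; Siegel, A.; Srinivasan, A. 1995. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8.
- Wang, Z.; Feng, F. L.; Wan, Z. 2026. Dynamic traffic allocation for revenue maximization on creator economy platform. arXiv:2608.02293.

## A Proofs and Auxiliary Results for Section 4

### A.1 Scheduling Fixed Promises

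*Proof of Theorem 1.* Tightness was shown in Sec. 4.1. Place promises with zero audience anywhere, and let $n$ promises remain. Let $v_{iq}$ be the affinity of $q$ for the point of promise $i$, divided by that promise's audience. Thus $\sum_q v_{iq}x_{iq}=1$. Set $x_{iq}=0$ wherever $v_{iq}=0$. Put $\Gamma=C/2$, or $\Gamma=(C-1)/2$ in the 0/1 case. If $\Gamma=0$ there is no overlap, so assume $\Gamma>0$.

**Interference.** Given weights $\lambda_i>0$, write $w_{iq}=\lambda_iv_{iq}$ and define
$$h_{ii'}=\sum_q v_{iq}x_{iq}x_{i'q}\frac{w_{i'q}}{w_{iq}+w_{i'q}},\qquad L_i=\sum_{i'\ne i}h_{ii'},$$
omitting terms with $x_{iq}x_{i'q}=0$. Then $\lambda_ih_{ii'}=\lambda_{i'}h_{i'i}$. Since $ab/(a+b)\le(a+b)/4$,
$$\sum_i\lambda_iL_i\ \le\ \frac12\sum_q\sum_i w_{iq}x_{iq}\sum_{i'\ne i}x_{i'q}\ \le\ \Gamma\sum_i\lambda_i.\tag{1}$$

**Weights.** Start with all $\lambda_i=1$. While some $L_i>(1+\delta)^2\Gamma$, multiply $\lambda_i$ by $1+\delta$. This reduces $L_i$ by a factor of at most $1+\delta$ and reduces no other $L_{i'}$. Hence every promise whose weight has been raised satisfies $L_i>(1+\delta)\Gamma$ from then on.

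If these promises have total weight $\Lambda$, then (1) gives $(1+\delta)\Lambda\le\Lambda+n$, so $\Lambda\le n/\delta$. Each raise adds at least $\delta$ to $\Lambda$. The process therefore ends within $n/\delta^2$ raises.

**Stages.** Start from any assignment. The *loss* of $i$ is the sum of $h_{ii'}$ over the other promises in its stage. While some loss exceeds $(1+\delta)^3\Gamma/m$, move that promise to a stage where its loss is at most $L_i/m\le(1+\delta)^2\Gamma/m$.

Consider the sum of $\lambda_ih_{ii'}$ over unordered pairs that share a stage. By symmetry, each move reduces it by at least $\delta\Gamma/m$. By (1), it starts at no more than $\Gamma(n+n/\delta)$. So there are polynomially many moves.

**Matching.** Give promise $i$ the vector
$$z_{iq}=x_{iq}\Big(1-\sum_{i'}x_{i'q}\frac{w_{i'q}}{w_{iq}+w_{i'q}}\Big)^+,$$
where $i'$ ranges over the other promises in its stage. Its relative shortfall $\sum_qv_{iq}(x_{iq}-z_{iq})$ is at most its loss.

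To check feasibility, fix a stage and a user, and let $S$ be the set of promises in that stage with $z_{iq}>0$. The two fractions for each pair sum to one. Bonferroni's inequality then gives
$$\sum_{i\in S}z_{iq}\le\sum_{i\in S}x_{iq}-\sum_{\{i,i'\}\subseteq S}x_{iq}x_{i'q}\le1-\prod_{i\in S}(1-x_{iq})\le1.$$

Rescaling $\delta$ proves the algorithmic claim. There are finitely many assignments, and the matchings for each form a compact set. Letting $\delta\to0$ proves the exact claim. ∎

### A.2 A Rounding Lemma

Suppose each provider has finitely many *options* $i$, with probabilities $y_i$ summing to one. For each *period* $t$, option $i$ specifies a location and a vector $x_{it}\in[0,1]^Q$, with audience $a_{it}$. Assume that each option has positive audience in at most $D$ periods, and that $\sum_iy_ix_{itq}\le C$ for all $t,q$.

**Lemma 5.** *Let $\beta,\theta\in(0,1)$ and integers $B\ge d\ge1$ satisfy*
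$$\kappa(1+\theta)^{d+1}\le\theta,\qquad\text{where}\quad\kappa=\frac{D\,C^d}{\beta\,B(B-1)\cdots(B-d+1)}.\tag{2}$$
*There is an expected polynomial-time algorithm that draws one option per provider independently from $y$, redraws some of them, and returns vectors $0\le z_{it}\le x_{it}$ for the final options, such that:*

- *(a) $\sum_iz_{itq}\le B$ for all $t,q$;*
- *(b) each $z_{it}$ has audience at least $(1-\beta)a_{it}$;*
- *(c) for each option $i$, the probability that $i$ is drawn initially and its provider is later redrawn is at most $\theta y_i$.*

*Condition (2) holds in particular when*
$$d=1+\Big\lceil\frac2\theta\ln\frac D{\beta\theta}\Big\rceil\qquad\text{and}\qquad B\ge(1+\theta)^2C+d.\tag{3}$$

*Proof.* Under (3), $\kappa\le(D/\beta)(1+\theta)^{-2d}$. Since $\ln(1+\theta)\ge\theta/2$, this implies (2).

**Priorities.** If $a_{it}=0$, set $x_{it}=v_{it}=0$. Otherwise let $v_{itq}$ be the affinity of $q$ for the location of $i$ in period $t$, divided by $a_{it}$. Then $\sum_{t,q}v_{itq}x_{itq}\le D$. At each pair $(t,q)$, order all options by decreasing $v_{itq}$, with fixed tie-breaking.

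A *conflict* $c=(i,W)$ consists of an *owner* $i$ and a set $W$ of $d$ further options, where all $d+1$ belong to distinct providers. Put $y(c)=y_i\prod_{i'\in W}y_{i'}$ and
$$w(c)=\frac1{\beta\binom Bd}\sum_{(t,q):\ \text{all of }W\text{ precede }i}v_{itq}\,x_{itq}\prod_{i'\in W}x_{i'tq}.$$

Fix an option $o$ and a set of $d+1$ options containing it. At each $(t,q)$, only the last member of the set contributes as owner, and its value of $v$ is at most $v_{otq}$. Summing over the other $d$ members gives
$$\sum_{c\ni o}w(c)y(c)\ \le\ \frac{y_o}{\beta\binom Bd}\sum_{t,q}v_{otq}x_{otq}\frac{C^d}{d!}\ \le\ \kappa y_o.\tag{4}$$
This sum includes the conflicts that $o$ does not own, which is the purpose of the priority rule.

**Algorithm.** Draw the initial options. A conflict is *present* if all its options are currently chosen. While some chosen option owns present conflicts of total weight greater than 1, take the first such option. Select one of these conflicts with probability proportional to its weight, and redraw all $d+1$ of its providers.

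At each $(t,q)$, the sum over $W$ is an elementary symmetric polynomial. Dynamic programming therefore computes the total weights and samples a conflict in polynomial time.

**Parts (a) and (b).** On termination, let $e_{itq}$ be the sum of $\prod_{i'\in W}x_{i'tq}$ over all $d$-sets $W$ of chosen options that precede $i$ at $(t,q)$. Set
$$z_{itq}=x_{itq}\Big(1-e_{itq}\Big/\tbinom Bd\Big)^+.$$
The stopping condition gives $\sum_{t,q}v_{itq}(x_{itq}-z_{itq})\le\beta$, which proves (b).

For (a), let each chosen option claim $(t,q)$ independently with probability $x_{itq}$, and serve the first $B$ claimants. If $N$ claimants precede $i$, then
$$\Pr(N\ge B)\le\mathbb E\tbinom Nd\Big/\tbinom Bd=e_{itq}\Big/\tbinom Bd.$$
So $i$ is served with probability at least $z_{itq}$. These probabilities sum to at most $B$.

**Termination and part (c).** We associate a *witness tree* with each redrawing step. Its root is labeled by that step's conflict. Scan the earlier steps backward. Whenever a step's conflict shares a provider with some node, attach it as a child of a deepest such node.

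Among nodes that share a provider, earlier steps are strictly deeper. Hence siblings involve disjoint providers. Distinct steps give distinct trees, since of two trees with the same root label, the later contains more copies of that label.

Fix a tree. For a node $u$ involving provider $k$, let $n(u,k)$ be the number of deeper nodes involving $k$. If the tree occurs, then $k$ had been redrawn exactly $n(u,k)$ times before the step of $u$. Numbering each provider's draws from zero, the tree therefore prescribes:

- the outcome of draw $n(u,k)$ of provider $k$, for every node $u$ and provider $k$ involved in it;
- the conflict selected when the provider $k$ of $u$'s owner triggers a step while holding draw $n(u,k)$.

These random choices are distinct. Each is made at most once, because a provider that triggers a step is redrawn. Given the past, a draw equals $i$ with probability $y_i$, and a selection equals $c$ with probability at most $w(c)$. By successive conditioning, the tree occurs with probability at most its *weight* $\prod_uw(c_u)y(c_u)$.

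We claim that, for each provider, the possible trees whose root involves it have total weight at most $\theta$. Use induction on a bound for the height. The children of a root can be assigned to distinct providers of that root. So the trees with root $c$ weigh at most $w(c)y(c)(1+\theta)^{d+1}$ in total. By (4) and (2), the trees whose root contains option $o$ weigh at most $\theta y_o$. Summing over a provider's options completes the induction.

The expected number of steps whose conflict contains $o$ is thus at most $\theta y_o$. This proves (c), and bounds the expected total number of steps by $\theta K$. ∎

### A.3 Choosing and Scheduling Content Paths

*Proof of Theorem 2.* A *plan* $P$ for a provider consists of:

- a path of at most $D$ edges from its start node;
- for the $r$th edge, a vector $x_{Pr}\in[0,1]^Q$ whose audience meets that edge's threshold;
- a vector $g_P\in[0,1]^Q$ for the final matching.

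Let $u_{Pq}$ be the utility of the path's last item to user $q$. Maximize $\sum_Py_P\sum_qg_{Pq}u_{Pq}$ over one distribution of plans per provider, subject to
$$\sum_Py_P\sum_rx_{Prq}\le T,\qquad\sum_Py_Pg_{Pq}\le1\qquad\text{for all }q.$$
Every honest policy gives a feasible solution, so the optimal value $\mathrm{LP}$ is at least $\mathrm{OPT}$.

Given dual prices, the cheapest vector for each edge solves a fractional knapsack problem. The best $g_P$ takes the users whose utility exceeds their price. A $D$-step dynamic program then finds the best path. It suffices to use vertex vectors, so the ellipsoid method finds an optimal $y$ of polynomial support in polynomial time.

**Parameters.** Put
$$\zeta=\frac\eta8,\quad\rho=2\varepsilon(1-6\zeta),\quad H=\Big\lceil\frac D\zeta\Big\rceil,\quad m=\Big\lfloor\frac T{H+D}\Big\rfloor,\quad B=\lfloor2\varepsilon m(1-2\zeta)\rfloor.$$
A provider's options are to stay idle, with probability $1-\rho$, or to start plan $P$ in phase $h\in\{1,\dots,H\}$, with probability $\rho y_P/H$. Step $r$ of the plan then occurs in phase $h+r-1$. The expected claim on any user in any phase is at most $C=\rho T/H$.

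We apply Lemma 5 with phases as periods, $\theta=\zeta$, $\beta=\varepsilon\zeta$, and $d$ as in (3). Write $G=2\varepsilon T/H$. Since $H+D\le(1+\zeta)H$,
$$B\ge(1-3\zeta)G-2,\qquad\text{while}\qquad(1+\zeta)^2C\le(1-4\zeta)G.$$
So (3) holds if $\zeta G\ge d+2$. We have $G\ge\varepsilon\zeta T/D$ and $d=O\big(\zeta^{-1}\ln(D/(\varepsilon\zeta))\big)$. The hypothesis on $T$ therefore suffices when $c$ is large enough.

**Honesty.** After rounding, each phase has at most one promise per provider, and the vectors in it claim each user at most $B$ times. Use Theorem 1 with $\delta=\zeta$ to divide each phase into $m$ stages. This respects the order of every path and uses at most $(H+D)m\le T$ stages. The relative shortfall of each promise is at most
$$\beta+(1+\zeta)\frac B{2m}\le\varepsilon\zeta+\varepsilon(1+\zeta)(1-2\zeta)\le\varepsilon.$$

**Welfare.** Fix a user $q$ and put $U_q=\sum_Py_Pg_{Pq}u_{Pq}$. Mark each initially drawn plan $P$ with probability $g_{Pq}$, independently of everything else. For $u>0$, let
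$$S(u)=\sum_{P:\,u_{Pq}\ge u}y_Pg_{Pq}\le1.$$
The initial draws are independent. So some marked plan has utility at least $u$ with probability at least $1-e^{-\rho S(u)}\ge(1-e^{-\rho})S(u)$. Integrating over $u$, the best marked plan has expected utility at least $(1-e^{-\rho})U_q$.

By Lemma 5(c), the marked plans that are later redrawn have expected total utility at most $\zeta\rho U_q$. All other marked plans are carried out. Summing over users,
$$\mathbb E[V]\ge(1-e^{-\rho}-\zeta\rho)\,\mathrm{LP}\ge(1-8\zeta)(1-e^{-2\varepsilon})\,\mathrm{OPT}.$$
The last step uses $1-e^{-\rho}\ge(1-6\zeta)(1-e^{-2\varepsilon})$, by concavity, and $\rho\le2\varepsilon\le2(1-e^{-2\varepsilon})$. ∎

### A.4 Limits of Efficient Prompting

We use the hardness of maximum coverage due to Feige (1998), in the form given by Feige, Lovász and Tetali (2004). For every $\delta_0>0$, given a universe of size $n$ and a family of sets of size $n/t$ each, it is NP-hard to distinguish the following cases.

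- **Yes:** some $t$ of the sets partition the universe.
- **No:** for every $x$, any $x$ sets cover at most $(1-e^{-x/t}+\delta_0)n$ elements.

Their statement has $(1-1/t)^x$ in place of $e^{-x/t}$, for $x$ up to any constant multiple of $t$. The form above follows because $t$ may be assumed large and the bound is trivial for $x\ge t\ln(1/\delta_0)$.

*Proof of Theorem 3.* Assume $\delta<1$, let $p'=p+\delta/8$, and choose small constants $\xi>0$ and $\delta_0\le\delta/8$. Let $T\ge8/(\xi\delta)$.

The users form copies $0,1,\dots,T$ of the universe. For sets $S,S'$ of the family and $r\in\{1,\dots,T\}$, there is a point $(S,S',r)$. It has affinity 1 on $S$ in copy 0, affinity $\xi$ on $S'$ in copy $r$, and affinity 0 elsewhere. There are $tT$ providers, all with skill 1. Each starts at a point of zero affinity and can move once, to any point, with threshold $n/t$.

In the Yes case, let $S_1,\dots,S_t$ be the partition. In stage $r$, move $t$ providers to the points $(S_i,S_i,r)$. This policy is honest, so $\mathrm{OPT}\ge\xi nT$.

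In the No case, we claim that an $\varepsilon$-honest policy moves at most $p'tT$ providers. This is trivial if $p'\ge1$. Otherwise $p=2\varepsilon/(1-\varepsilon)$, so $1-\varepsilon=1/(1+p/2)$. Suppose some stage moves $st$ providers, where $s\ge p'$. Each needs audience at least $(1-\varepsilon-\xi)n/t$ from copy 0. Therefore
$$(1-\varepsilon-\xi)s\le1-e^{-s}+\delta_0\le\frac s{1+s/2}+\delta_0.$$
Dividing by $s$ gives
$$\frac1{1+p/2}-\xi\le\frac1{1+p'/2}+\frac{\delta_0}{p'},$$
which is false when $\xi$ and $\delta_0$ are small enough. This proves the claim.

Copy 0 contributes at most $n$ to welfare. Applying the coverage bound to the other copies and using concavity,
$$V\le n+\xi nT(1-e^{-p'}+\delta_0)\le(1-e^{-p}+\delta/2)\,\xi nT.$$

Every policy has $V\le2\xi nT$. An algorithm with the stated guarantee would therefore exceed the No bound with constant probability on Yes instances, and never on No instances. This would give NP = RP. ∎

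## B Proofs for Section 5

*Proof of Theorem 4.* Apply Lemma 5 with treatments as options, stages as periods and $D=T$. Scale each resulting vector by a factor of at most $1/(1-\beta)$, so that its audience is exactly the planned one. This needs traffic $B/(1-\beta)$.

Issue the planned prompts. By induction on stages, each provider sees its planned history and takes its planned location. By Lemma 5(c), treatment $\tau$ is chosen with probability at least $(1-\theta)y_\tau$. It remains to choose parameters.

1. Take $C=1$, $d=B$ and $\beta=\theta=1/B$. Then $\kappa=TB/B!\le1/(4B)$ and $(1+1/B)^{B+1}\le4$, so (2) holds. The traffic is $B^2/(B-1)\le B+2$. Stirling's formula gives the asymptotic value of $B$.

2. Take $C=1$, $B=d=5$, $\beta=1/6$ and $\theta=0.08$. Then $\kappa=1/20$ and $1.08^6<1.6$, so (2) holds. The traffic is 6.

3. Let $\gamma\le\eta^2/\ln(T/\eta^2)$ be the largest entry, which we may assume positive. Divide all vectors by $\gamma$, so that $C=1/\gamma$. Take $\beta=\theta=\eta$, and the least $B$ allowed by (3). In the original units the traffic is
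$$\frac{\gamma B}{1-\eta}\le\frac{(1+\eta)^2+3\gamma+2\gamma\eta^{-1}\ln(T/\eta^2)}{1-\eta}\le\frac{1+5\eta}{1-\eta}\le1+8\eta.$$

For the lower bound, let $R$ be the largest integer with $R^R\le T$, so that $R=(1+o(1))\ln T/\ln\ln T$. Take one user, one point of affinity 1, and $R$ providers. Index $R^R$ of the stages by $\{1,\dots,R\}^R$.

Provider $k$ has $R$ treatments, each with probability $1/R$. Its $r$th treatment promises and delivers the whole user at every stage whose $k$th coordinate is $r$, and nothing at other stages. The expected claim at each indexed stage is 1, so this solution is feasible. If the providers receive treatments $r_1,\dots,r_R$, then stage $(r_1,\dots,r_R)$ needs traffic $R$. ∎
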